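# Minimax-Optimal Bandit Regret for Every Gap Profile, with Near-Tight Bounds on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic bandit, the regret at a finite horizon depends on how many arms lie at each distance from the best mean. A *gap profile* bounds these counts from below and from above, up to a factor of four, at every dyadic scale. For every profile with gaps at most $1/2$ and every horizon, we determine the single-agent minimax regret up to absolute constants. It is the value of an explicit program that strengthens the Lai–Robbins constraints to Kraft inequalities. The program recovers the worst-case rate and known gap-dependent rates, and it shows that a gap entropy enters the regret. For example, with $K\ge T$ roughly evenly spread means, the minimax regret over $T$ rounds is $\Theta(\sqrt{T\log T\log\log T})$. For heterogeneous federated bandits with unlimited messages on any connected graph of diameter $D\le T$, the same program gives the statistical cost. We determine the additive cost of waiting up to a factor $\log^*K$, and up to constants beyond an explicit horizon. Our protocol is given the profile. We show that it cannot in general do without the lower counts, whereas not knowing the upper counts costs at most a triple-logarithmic factor in the statistical term.

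## 1 Introduction

In heterogeneous federated bandits, $N$ agents on a graph sample different reward distributions and compete with the arm whose average mean is largest. The case $N=1$ is the classical stochastic bandit. Two regimes of this problem are well understood. Lai & Robbins (1985) determine the regret when the gaps are fixed and the horizon tends to infinity. Minimax theory determines it when the gaps are as unfavorable as possible (Audibert & Bubeck, 2009).

Many problems lie between these regimes. Their gaps span many scales, and the horizon suffices to resolve only some of them. A learner must then decide how many arms to examine, which scales to resolve, and how much risk to accept at each scale.

Lattimore (2015; 2018) proves refined finite-time upper bounds for one agent, together with nearly matching lower bounds. Anonymous (2026) shows that the federated minimax regret is $\Theta(D+\sqrt{KT/N})$ for $2\le N,K\le T$. That paper also proves a refined gap-dependent bound and shows that its statistical term is tight when all gaps agree within a factor of two. It asks whether the bound is optimal for widely differing gaps, and what the optimal additive term is. We address the general question behind these two: what is the minimax regret for an arbitrary distribution of gaps over scales?

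**One formula for every profile.** We allow arbitrary lower and upper bounds on the number of near-optimal arms at each scale, with a slack factor of four and gaps at most $1/2$. For one agent, the minimax regret on this class is $\Theta(\Psi)$, where $\Psi$ is the value of program (2)–(3) below. The constants do not depend on $K$, $T$, or the profile. On a graph, the statistical cost is $\Psi/N$. The cost of waiting is $D$ times the largest gap scale, up to a factor $\log^*K$.

**Entropy in the regret.** A change of measure for one scale at a time does not give the right answer. A good arm must survive the tests at all coarser scales, so their error probabilities share one budget. We prove that every protocol obeys such a budget, including protocols that ignore most arms. This brings a version of the gap entropy of best-arm identification (Chen & Li, 2016) into cumulative regret.

**Tightness and adaptation.** When the horizon suffices to resolve all gaps, the refined bound of Anonymous (2026) is the optimal statistical term under upper bounds on the counts. It can be suboptimal by an unbounded factor when lower bounds are also known. For similar gaps of size $\Gamma$, the optimal additive term is $\Gamma D$ whenever $T\ge D\log(eK)$. We also show that adapting to the upper counts is almost free, while adapting to the lower counts is impossible in general.

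Appendix E discusses related work and the origin of the techniques.

## 2 Problem Setup

We use the model of Anonymous (2026), with $N\ge1$ agents, $K\ge2$ arms, and $T$ rounds. The communication graph is connected and has diameter $D\le T$, with $D=0$ for one agent. We write $n=NT$.

In round $t$, agent $v$ pulls an arm $A_v(t)$ and receives an independent reward in $[0,1]$. Arm $i$ has a fixed distribution with mean $\mu_{iv}$ at agent $v$, and its global mean is $\mu_i=N^{-1}\sum_v\mu_{iv}$. The best arm $b$ is unique, and $\Delta_i=\mu_b-\mu_i$.

The agents know $N,K,T,D$ and have identifiers, a clock, and shared randomness. Messages have unlimited size and travel one edge per round. Thus observations at distance $d$ cannot influence an agent's first $d$ actions. The regret of a protocol is $\max_v\mathbb E\sum_{t\le T}\Delta_{A_v(t)}$.

A **gap profile** $\mathcal P$ consists of scales $\gamma_r=2^r\Gamma$ for $0\le r\le m$, where $0<\gamma_m\le1/4$, and integers

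$$1=k_{-1}\le k_0\le\dots\le k_{m-1},\qquad 2\le K_0\le\dots\le K_m=K,\qquad k_r\le K_r.$$

The best arm has scale $-1$. An instance *has profile* $\mathcal P$ if every other arm can be assigned a scale $r$ with $\gamma_r\le\Delta_i\le2\gamma_r$, in such a way that

$$k_r/4\le\#\{\text{arms of scale at most }r\}\le4K_r,\qquad0\le r<m.\tag{1}$$

Let $\mathfrak R(\mathcal P)$ be the minimax regret over these instances. The case $m=0$ is the similar-gap class of Anonymous (2026). Some slack in (1) is natural, because with exact counts a learner could certify all remaining arms by finding the announced number of good ones.

Every instance with $\Delta_{\max}\le1/2$ has a profile. Take $\gamma_m=\Delta_{\max}/2$, the smallest $m$ for which $\Gamma$ is at most every positive gap, and $K_r=\#\{i:\Delta_i\le2\gamma_r\}$. We call these the instance's *own counts*.

Constants denoted $c$ or $C$ are positive and absolute, and may change between lines. Logarithms are natural unless a base is shown, and $\log_+=\max\{0,\log\}$. The iterated logarithm $\log^*K$ counts how many logarithms bring $K$ to at most one.

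## 3 Thinned Federated Elimination

Thinned Federated Elimination (TFE) works from coarse scales to fine ones. At each scale it discards arms in two ways, by a statistical test and at random. An allocation program sets both rates.

### 3.1 The allocation program

Fix a target loss per round $\rho>0$. Call scale $s$ *active* if $\gamma_s\ge e\rho$. Set $w_r=K_r/\gamma_r$, and for active $s$ set

$$\ell_s=\log(\gamma_s/\rho),\qquad\lambda_s=\ell_s/k_{s-1},\qquad p_s=\min\{1,\lambda_s\}.$$

Define

$$\Phi(\rho)=\min\Big\{\sum_{r\text{ active}}w_rc_r:\ \ \sum_{r=s}^m\exp\Big(-\frac{c_r-\lambda_s}{p_s}\Big)\le1\ \text{ for all active }s\Big\},\tag{2}$$

$$\Psi=\inf_{\rho>0}\{n\rho+\Phi(\rho)\}.\tag{3}$$

If no scale is active, then $\Phi(\rho)=0$. Program (2) is convex and has at most $m+1$ variables.

Here $c_r/\gamma_r^2$ represents the expected number of pulls of an arm of scale $r$. Missing all arms below scale $s$ costs $\gamma_s$ per round, so this event may have probability about $e^{-\ell_s}$. There are at least about $k_{s-1}$ such arms, so each may be missed with probability $e^{-\lambda_s}$. When $\lambda_s<1$, it suffices to examine a fraction of order $p_s$ of the arms.

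The constraints are equivalent to

$$\sum_{r\ge s}e^{-c_r/p_s}\le e^{-\max\{1,\lambda_s\}}.\tag{4}$$

They imply $c_r\ge\lambda_s\ge p_s$ for $r\ge s$, and they show that $\Phi$ is nonincreasing.

### 3.2 Estimating global means

To *sample* a set $S$ at precision $\varepsilon\le1$ with levels $L_i\ge1$, put $u_i=\lceil4L_i/\varepsilon^2\rceil$ and $\tau=\lceil\sum_iu_i/N\rceil$. For $\tau$ rounds, each agent independently samples arm $i\in S$ with probability $u_i/(N\tau)$, and otherwise pulls a default arm. The agents then forward their reward sums for $D$ rounds while pulling the default arm. Finally, all compute $\widehat\mu_i$, the total sampled reward of arm $i$ divided by $u_i$.

In expectation, each agent takes $u_i/N$ samples of arm $i$ and makes at most $2D$ default pulls. For $N=1$ there are no default pulls.

The subroutine $\text{SELECT}(A,\varepsilon,L)$, for $L\ge16$, starts with $A^0=A$ and $\Lambda_0=L$. While $|A^j|>1$, it samples $A^j$ at precision $\varepsilon_j=2^{-j-2}\varepsilon$ and level $2\Lambda_j$. It keeps the $\lceil e^{-\Lambda_j}|A^j|\rceil$ arms with the largest estimates as $A^{j+1}$, and sets $\Lambda_{j+1}=e^{\Lambda_j/2}$. It returns the last arm. Ties are broken by label.

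### 3.3 Thinning and elimination

Choose $\rho$ and a feasible $(c_r)$ with $n\rho+\sum_rw_rc_r\le2\Psi$. If no scale is active, TFE always pulls arm 1. Otherwise, let $r_0$ be the smallest active scale, and for active $r$ define

$$\tilde c_r=\min_{t\ge r}(2+t-r)c_t,\quad\bar p_r=\max_{r_0\le s\le r}p_s,\quad q_r=\min\{1,256\bar p_r\},\quad L_r=256\,\tilde c_r/\bar p_r.$$

**Algorithm 1 (TFE).** Draw shared independent priorities $U_i$, uniform on $(0,1)$. Set $S_m=\{i:U_i\le q_m\}$ and $J_{m+1}=1$. For $r=m,\dots,r_0$, run the following stage with default arm $J_{r+1}$.

1. Set $A_r=S_r\cup\{J_{r+1}\}$ and choose the reference $J_r=\text{SELECT}(A_r,\gamma_r,L_r)$. If $r=r_0$, pull $J_r$ until round $T$.
2. Sample $J_r$ at precision $\gamma_r$ and level $16\ell_r$. Call the estimate $\theta_r$.
3. Sample $S_r$ at precision $\gamma_r$, with level $L_r+\log(q_r/U_i)$ for arm $i$.
4. Set $S_{r-1}=\{i\in S_r:\widehat\mu_i\ge\theta_r-3\gamma_r,\ U_i\le q_{r-1}\}$.

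Every operation uses new samples and is cut off at round $T$. The term $\log(q_r/U_i)$ protects the arms that will be needed at fine scales, and it adds only one to the average level.

## 4 Minimax Optimality

### 4.1 Main theorem

**Theorem 4.1 (Minimax regret for every profile).** *For every gap profile $\mathcal P$, every $N\ge1$, and every connected graph with $D\le T$,*

$$c\Big(\frac\Psi N+D\gamma_m\Big)\le\mathfrak R(\mathcal P)\le C\Big(\frac\Psi N+D\gamma_m\log^*K\Big).$$

*If $T\Gamma\ge D\gamma_m\log(eK)$, the factor $\log^*K$ can be removed. In particular, $\mathfrak R(\mathcal P)=\Theta(\Psi)$ for one agent at every horizon. TFE, given $\mathcal P$, attains these upper bounds.*

### 4.2 Upper bound

A good arm can be lost through its priority or through an inaccurate test. Constraint (4) controls the sum of its test errors over all stages. The probability of losing every arm below scale $s$ is then at most $2(\rho/\gamma_s)^{16}$.

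TFE always carries its reference into the next stage. The reference at stage $r$ therefore has gap $O(\gamma_r)$ in fourth moment. This one estimate controls the survival of poor arms and makes the costs of waiting sum geometrically. Appendix A gives the proof.

### 4.3 Lower bound

We turn the pull counts of an arbitrary protocol into a feasible point of (2). The first step plants about $k_{s-1}$ good arms among the arms of a coarser scale $r$. To detect them, the protocol needs $\Omega(\lambda_s/\gamma_r^2)$ pulls per arm. Planting at random positions shows more: even if each count is truncated at $\gamma_r^{-2}$, its mean is $\Omega(p_s/\gamma_r^2)$.

The second step moves one tagged arm between scales. If scale $r$ is cheap, then the protocol sometimes abandons even a best arm after about $\gamma_r^{-2}$ pulls. An arm is abandoned only once, so few scales can be cheap. This gives the Kraft inequality. Appendix B contains the proof.

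## 5 Gap-Dependent Guarantees

### 5.1 Closed forms

Define the total weight and the gap entropy by

$$W=\sum_{r=0}^mw_r,\qquad\mathrm{Ent}=\sum_{r=0}^m\frac{w_r}W\log\frac W{w_r}.$$

The *power-law profile* with exponent $\beta>0$ has $\gamma_m=1/4$, $m=\lceil\beta^{-1}\log_2K\rceil$, and $k_r=K_r=\max\{2,\lceil K(4\gamma_r)^\beta\rceil\}$. Roughly evenly spread means correspond to $\beta=1$.

**Proposition 5.1.** *The value $\Psi$ has the following orders. In rows (e) to (g), the constants depend on $\beta$, and $n$ is large enough in terms of $\beta$.*

| | Profile | Range | Order of $\Psi$ |
|---|---|---|---|
| (a) | $k_r=1$, $K_r=K$ | $\Gamma\le\sqrt{K/n}\le\gamma_m/e$ | $\sqrt{Kn}$ |
| (b) | $k_r=1$, any $K_r$ | $n\Gamma\ge W$ | $\sum_rw_r\log(en\gamma_r/W)$ |
| (c) | $m=0$ | all $n$ | $(K/\Gamma)\log(1+n\Gamma^2/K)$ |
| (d) | $k_r\ge r+1$, any $K_r$ | $n\Gamma\ge W(1+\mathrm{Ent})$ | $W[\log(en\Gamma/W)+\mathrm{Ent}]$ |
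| (e) | power law, $\beta<1$ | $K\ge n$ | $\sqrt n$ |
| (f) | power law, $\beta=1$ | $K\ge n$ | $\sqrt{n\log n\log\log n}$ |
| (g) | power law, $\beta>1$ | $K\ge n$ | $n^{\beta/(\beta+1)}$ |

The factor $\log\log n$ in row (f) is the entropy of $\Theta(\log n)$ scales of equal weight.

### 5.2 Adapting to the upper counts

**Theorem 5.2 (Unknown upper counts).** *There is a protocol that is given only $N,K,T,D,\gamma_m$ and the sequence $k_{m-1},k_{m-2},\dots$, continued by ones, with the following guarantee. On every profile with these data, its regret is at most*

$$C\big(\chi\Psi/N+D\gamma_m\log^*K\big),\qquad\chi=\log\log\log(100n).$$

*One can take $\chi=1$ if all $k_r=1$, and $\chi$ depending only on $\beta$ if the lower counts are those of a power-law profile.*

### 5.3 Comparison with existing bounds

The refined statistical term of Anonymous (2026) is

$$F_2=\frac1N\sum_{i\ne b}\frac{\max\{1,\log(n/H_i)\}}{\Delta_i},\qquad H_i=\sum_{j=1}^K\min\{\Delta_i^{-2},\Delta_j^{-2}\}.$$

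**Corollary 5.3.** *(i) Take an instance with $\Delta_{\max}\le1/2$, its own counts $K_r$, and $k_r=1$. If $n\Gamma\ge W$, then $\Psi/N=\Theta(F_2)$.*

*(ii) If $m=0$ and $T\ge D\log(eK)$, then*

$$\mathfrak R(\mathcal P)=\Theta\Big(\frac K{N\Gamma}\log\Big(1+\frac{NT\Gamma^2}K\Big)+\Gamma D\Big).$$

Lower counts change the answer. Let $N=1$, $K=2^{m+1}$, $\gamma_r=2^r/(2K)$, $K_r=2^{r+1}$, and $T=K^2m^2$. Let $\mathcal P_1$ have $k_r=1$, and let $\mathcal P_2$ have $k_r=K_r$.

**Proposition 5.4 (Lower counts must be known).** *For large $m$,*

$$\mathfrak R(\mathcal P_1)=\Theta(K\log^2K),\qquad\mathfrak R(\mathcal P_2)=\Theta(K\log K\log\log K).$$

*Every protocol with worst-case regret at most $Km^3$ on $\mathcal P_1$ has regret $\Omega(K\log^2K)$ on some instance with profile $\mathcal P_2$.*

Thus $F_2$ exceeds the minimax regret on $\mathcal P_2$ by a factor of order $\log K/\log\log K$, and no protocol is optimal on both classes. Appendices C and D prove the results of this section.

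## 6 Conclusion

One program determines the single-agent minimax regret for every gap profile and every horizon, and it gives the statistical cost on every graph. The results concern the worst case over a profile and hold up to constants. We have not determined the cost of waiting within a factor $\log^*K$ when $T\Gamma<D\gamma_m\log(eK)$. We also do not know whether $\chi$ in Theorem 5.2 can always be a constant.

## A Upper Bound for TFE

We let all stages run to completion, using extra rewards beyond round $T$ if needed. The actual regret is at most the regret of these stages plus $T\Delta_{J_{r_0}}$. If no scale is active, the regret is at most $2\gamma_mT\le2e\rho T\le C\Psi/N$, so we assume that some scale is active.

### A.1 Sampling and selection

**Lemma A.1 (Joint deviations).** *Given the history before a sampling operation, its estimates are unbiased. For every $I\subseteq S$, every $y\ge1$, and either fixed sign,*

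$$\P\big(\pm(\widehat\mu_i-\mu_i)\ge y\varepsilon\text{ for all }i\in I\big)\le\prod_{i\in I}e^{-yL_i}.$$

*Proof.* Let $u=\sum_{i\in I}u_i$. The sum $\sum_{i\in I}u_i\widehat\mu_i$ consists of independent $[0,1]$ variables, one for each agent and round. Its mean is $\sum_{i\in I}u_i\mu_i\le u$. After centering, its log moment generating function at $\pm\varepsilon/2$ is at most $u\varepsilon^2/4$. The event forces a deviation of $uy\varepsilon$, so its probability is at most $\exp(u\varepsilon^2/4-uy\varepsilon^2/2)\le\exp(-uy\varepsilon^2/4)$. ∎

**Lemma A.2 (Selection).** *Let $J=\mathrm{SELECT}(A,\varepsilon,L)$ and $Y=\max_{i\in A}\mu_i-\mu_J$.*

1. *For $y\ge1$, $\P(Y\ge y\varepsilon)\le4e^{-Ly}$.*
2. *The expected sum of the gaps of all samples is at most $CL\varepsilon^{-2}\sum_{i\in A}(\Delta_i+\varepsilon)$.*
3. *There are at most $C\log^*K$ steps, and at most two if $e^{L/2}\ge\log K$.*

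*Proof.* Suppose that step $j$ lowers the best mean by at least $2y\varepsilon_j$. Then either a fixed best arm of $A^j$ is underestimated by at least $y\varepsilon_j$, or every retained arm is overestimated by at least that amount. Lemma A.1 and Markov's inequality for the number of overestimated arms bound the probability by $(1+e^{\Lambda_j})e^{-2\Lambda_jy}\le2e^{-\Lambda_jy}$. Since $\sum_j2\varepsilon_j\le\varepsilon$ and $\Lambda_{j+1}\ge\Lambda_j+1$, part 1 follows.

The average estimate over $A^{j+1}$ is at least that over $A^j$. The average estimation error over $A^{j+1}$ is at most

$$\varepsilon_j+\frac{e^{\Lambda_j}}{|A^j|}\sum_{i\in A^j}(\widehat\mu_i-\mu_i-\varepsilon_j)_+,$$

whose expectation is at most $2\varepsilon_j$. Hence the expected average gap of every $A^j$ exceeds that of $A$ by at most $\varepsilon$.

The set sizes are deterministic. If step $j+1$ runs, then $|A^{j+1}|\le2e^{-\Lambda_j}|A^j|$, so $|A^{j+1}|\Lambda_{j+1}\le|A^j|\Lambda_j/8$. The expected sample sizes therefore sum to at most $C|A|L/\varepsilon^2$, which gives part 2.

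A step with $\Lambda_j\ge\log K$ is the last one, and $\Lambda_{j+1}/4\ge e^{\Lambda_j/4}$. This gives part 3. ∎

### A.2 Survival of good and poor arms

The sequence $(\tilde c_r)$ also satisfies (4). Indeed, $c_t\ge p_s$ for $t\ge s$ gives

$$\sum_{r\ge s}e^{-\tilde c_r/p_s}\le\sum_{t\ge s}\sum_{d\ge0}e^{-(2+d)c_t/p_s}\le\sum_{t\ge s}e^{-c_t/p_s}.$$

In particular, $L_r\ge256$.

A *band* is a nonempty set of active scales of the form $\{t:2^{-a-1}<\bar p_t\le2^{-a}\}$, with $a$ an integer. Its smallest element $s$ has $p_s=\bar p_s$, so $\bar p_t\le2p_s$ throughout the band. Every feasible sequence therefore satisfies

$$\sum_{t\in\text{band}}e^{-2c_t/\bar p_t}\le1/e.\tag{5}$$

**Lemma A.3 (Good arms survive).** *Let $E_s$ be the event that $A_s$ contains no arm of scale below $s$. Then $\P(E_s)\le2e^{-16\ell_s}$. The same bound holds given any value $U_i\le q_s$ of one priority.*

*Proof.* Call an arm good if its scale is below $s$. There are at least $k_{s-1}/4$ good arms, and their gaps are at most $\gamma_s$.

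The probability that $\theta_t\ge\mu_b+\gamma_t$ for some $t>s$ is at most $\sum_{t>s}e^{-16\ell_t}\le e^{-16\ell_s}$. Outside this event, a good arm $a$ with $U_a\le q_s$ can be lost only if step 3 underestimates it by at least $\gamma_t$ at some stage $t>s$. Put

$$\delta=\sum_{t>s}e^{-L_t}q_s/q_t.$$

Condition on the priorities, and suppose that $x$ good arms have $U_a\le q_s$. Assign a stage to each of them and apply Lemma A.1 stage by stage. Summing over assignments shows that all $x$ arms are underestimated with probability at most $\delta^x$. Averaging over the priorities gives one factor $1-q_s+q_s\delta$ for each good arm.

We claim that this factor is at most $e^{-64\lambda_s}$. By (5) for $\tilde c$, the sum of $e^{-L_t}$ over a band is at most $e^{-128}$. Also $q_s/q_t\le256\bar p_s/\bar p_t$, and the maxima of $\bar p_s/\bar p_t$ over $t>s$ in successive bands sum to at most 3. Hence $\delta\le768e^{-128}\le e^{-64}$. There are three cases.

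- If $q_s<1$, then $q_s\ge256\lambda_s$, and the factor is at most $1-q_s/2\le e^{-128\lambda_s}$.
- If $q_s=1$ and $\lambda_s\le1$, the factor is $\delta\le e^{-64\lambda_s}$.
- If $\lambda_s>1$, then $\bar p_t=q_t=1$ for $t\ge s$, and (4) gives $\delta\le e^{-256\lambda_s}$.

The product of the factors is thus at most $e^{-16\lambda_sk_{s-1}}=e^{-16\ell_s}$. Conditioning on $U_i\le q_s$ can only replace one factor by the smaller number $\delta$. ∎

**Lemma A.4 (References and poor arms).** *For every active $r$ and every arm $i$,*

$$\|\Delta_{J_r}\|_4\le C\gamma_r,\qquad\P(i\in S_r\mid U_i)\le C\,\mathbf 1\{U_i\le q_r\}\min\{1,\gamma_r/\Delta_i\}^4.$$

*Proof.* Let $Y_r$ be the selection loss at stage $r$, and let $Z_r=\min_{i\in A_r}\Delta_i$. Because $J_{r+1}\in A_r$,

$$\Delta_{J_r}=Y_r+Z_r,\qquad Z_r\le\gamma_r+\mathbf 1_{E_r}\Delta_{J_{r+1}}.\tag{6}$$

Iterate this with $\gamma_{m+1}=2\gamma_m$ and $Y_{m+1}=0$ to obtain

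$$\Delta_{J_r}\le\gamma_r+Y_r+\sum_{s=r+1}^{m+1}(\gamma_s+Y_s)\mathbf 1_{E_{s-1}}.$$

Lemmas A.2 and A.3 give $\|Y_s\|_8\le C\gamma_s$ and $\P(E_{s-1})^{1/8}\le C(\rho/\gamma_s)^2$. Hölder's and Minkowski's inequalities now give the first claim. The argument remains valid given any value $U_i\le q_r$.

The second claim is immediate for $r=m$. For $r<m$, membership in $S_r$ requires passing the test of stage $r+1$, and hence

$$\Delta_i\le\Delta_{J_{r+1}}+3\gamma_{r+1}+|\widehat\mu_i-\mu_i|+|\theta_{r+1}-\mu_{J_{r+1}}|.\tag{7}$$

Set the error of an untested arm to zero. Given $U_i\le q_r$, the right side has fourth moment at most $C\gamma_r^4$. Markov's inequality completes the proof. ∎

### A.3 Proof of the upper bound

**Sampling.** Given the history before stage $r$, the expected sum of the gaps of its samples is at most

$$\frac C{\gamma_r^2}\Big[\sum_{i\in S_r}\Big(L_r+\log\frac{q_r}{U_i}\Big)(\Delta_i+\gamma_r)+(L_r+\ell_r)(\Delta_{J_{r+1}}+\gamma_r)\Big].$$

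We have $\int_0^{q_r}(L_r+\log(q_r/u))\,du\le C\tilde c_r$. Since $\bar p_r\ge1/K_r$ and $\ell_r=\lambda_rk_{r-1}$, we also have $L_r+\ell_r\le CK_r\tilde c_r$. By Lemma A.4 and (1), the expectation of the display is at most

$$\frac{C\tilde c_r}{\gamma_r}\sum_{t\ge r}K_t8^{r-t}\le C\sum_{t\ge r}(2+t-r)4^{r-t}w_tc_t.$$

Summing over $r$ gives $C\sum_tw_tc_t$. Each agent bears a fraction $1/N$ of this cost.

**Waiting.** Stage $r$ has at most $C\log^*K$ sampling operations, and its default arm has expected gap at most $C\gamma_r$. Default pulls therefore cost each agent at most $CD\gamma_m\log^*K$.

**The final arm.** If $r_0>0$, then $\gamma_{r_0}<2e\rho$, so $\mathbb E\Delta_{J_{r_0}}\le C\rho$. Suppose that $r_0=0$. On $E_0^c$, the gap $\Delta_{J_0}$ equals $Y_0$ and is either zero or at least $\Gamma$. Since $L_0\ge\ell_0$, Lemma A.2 bounds this contribution by $C\Gamma e^{-\ell_0}=C\rho$. Hölder's inequality bounds the contribution of $E_0$ by $C\Gamma\P(E_0)^{3/4}\le C\rho$.

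Adding the three costs gives $C(\Psi/N+D\gamma_m\log^*K)$.

**Removing the iterated logarithm.** Assume that $T\Gamma\ge D\gamma_m\log(eK)$. There is nothing to prove if $K$ is below an absolute constant or if $D\gamma_m\log^*K\le\Psi/N$. Otherwise,

$$\rho\le2\Psi/n\le2\Gamma\log^*K/\log(eK)\le\Gamma/\max\{e,\sqrt{\log K}\}.$$

Scale 0 is then active, and every $L_r\ge256\ell_0\ge2\log\log K$. Each call of SELECT has at most two steps, so waiting costs at most $CD\gamma_m$. ∎

## B Lower Bounds

We use three standard facts.

- For Bernoulli instances with means $\mu,\mu'$ and pull counts $n_i$, the divergence between the transcripts is $\sum_i\mathbb E_\mu n_i\,\mathrm{kl}(\mu_i,\mu_i')$. Here $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ (Lattimore & Szepesvári, 2020).
- The Bretagnolle–Huber inequality states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.
- The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^f$.

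### B.1 Hard instances

For the statistical term, all agents have the same Bernoulli arms. A single learner can simulate any protocol by making its $n$ pulls in sequence. Let $R>0$ bound this learner's expected total regret on all such instances with profile $\mathcal P$. We will show that $\Psi\le CR$, which implies $\mathfrak R(\mathcal P)\ge c\Psi/N$.

Randomly relabeling the arms preserves the bound $R$, so we assume that the learner is symmetric. Set $\rho=8e^4R/n$. If no scale is active, then $\Psi\le n\rho$ and we are done.

Let $r_1$ be the smallest active scale. Let $r_{j+1}$ be the smallest $r$ with $K_r\ge4K_{r_j}$, and let $r_M$ be the last scale obtained in this way. Write $b_j=K_{r_j}$ and $r_{M+1}=m+1$.

The *head* $\mathcal H_s$ is the list of $h_s=\lceil k_{s-1}/4\rceil$ gaps that consists of one zero and of values $\gamma_r$ with $r<s$, such that exactly $\lceil k_r/4\rceil$ entries have scale at most $r$.

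The base instance has best mean $1/2$. Its gaps are the head $\mathcal H_{r_1}$ followed by $M$ groups, where group $j$ has gap $\gamma_{r_j}$. The head and the first $j$ groups together contain $b_j$ arms for $j<M$, and $K$ arms for $j=M$.

For $z\in\{0,1\}^{M-1}$, obtain $\nu_z$ by moving one arm from group $M$ to each group $j$ with $z_j=1$. Since $b_1\ge2$ and $b_{j+1}\ge4b_j$, every group $j$ of $\nu_z$ has at least $b_j/2$ arms. For $r_j\le r<r_{j+1}$, we have $b_j\le K_r<4b_j$. The count in (1) lies in $[b_j,2b_j]$ if $j<M$, and it equals $K<4b_M$ if $j=M$. Thus $\nu_z$ has profile $\mathcal P$.

For an active $s\le r_j$, we *plant* $\mathcal H_s$ in group $j$ by giving $h_s$ of its arms the means $1/2+\gamma_s-x$, for $x\in\mathcal H_s$. Every other gap grows by $\gamma_s$, so an unchanged arm of scale $r$ can be assigned scale $\max\{r,s\}$. The counts below scale $s$ are those of $\mathcal H_s$. The counts for $s\le r<r_j$ grow by $h_s\le K_r$, and the others do not change. The planted instance therefore also has profile $\mathcal P$.

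### B.2 Planting good arms

For an arm $i$ in group $j$ of $\nu_z$, put

$$X_i=\gamma_{r_j}^2n_i,\qquad x_j(z)=\mathbb E_zX_i,\qquad\sigma_j(z)=\mathbb E_z\min\{1,X_i\}.$$

By symmetry, these expectations do not depend on the choice of $i$.

**Lemma B.1 (Effort and truncated effort).** *For every active $s\le r_j$ and every $z$, we have $x_j(z)\ge\lambda_s/22$ and $\sigma_j(z)\ge p_s/96$.*

*Proof.* Write $\gamma=\gamma_{r_j}$, $h=h_s\le k_{s-1}$, and $\sigma=\sigma_j(z)$. Let $g$ be the size of group $j$, so that $h\le\lceil g/2\rceil$.

Let $E$ be the event that this group receives at most $n/2$ pulls. The probability of $E^c$ under $\nu_z$ and the probability of $E$ under any planted instance are both at most

$$\eta=2R/(n\gamma_s)=\tfrac14e^{-\ell_s-4}.$$

Let $\zeta_i$ be the sum of the rewards of arm $i$, each centered at its mean under $\nu_z$. All means lie in $[1/4,3/4]$, and planting raises a mean by at most $2\gamma$. Planting one value at arm $i$ therefore contributes $\alpha\zeta_i-\alpha'n_i$ to the log likelihood ratio. Here $0\le\alpha\le11\gamma$ and $0\le\alpha'\le22\gamma^2$ depend only on the planted value.

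The divergence is thus at most $22hx_j(z)$. The Bretagnolle–Huber inequality gives $22hx_j(z)\ge\ell_s$, which proves the first claim.

For the second claim, we may assume that $\sigma\le1/32$. Call an arm of the group *heavy* if $X_i>1$, and *light* otherwise. Each arm is heavy with probability at most $\sigma$. Let $V$ be the number of heavy arms.

Let $\zeta_i'$ be the centered sum of the first $\min\{n_i,\lfloor\gamma^{-2}\rfloor\}$ rewards of arm $i$. Martingale orthogonality gives $\gamma^2\mathbb E(\zeta_i')^2\le\sigma/4$ and $\gamma^2\mathbb E(\sum_i\zeta_i')^2\le g\sigma/4$, where the sum runs over the group. Light arms have $\zeta_i=\zeta_i'$. Subtracting the heavy arms from the full sum and applying Cauchy–Schwarz to each gives

$$\gamma\,\mathbb E\Big|\sum_{i\text{ light}}\zeta_i\Big|\le\frac{\sqrt{g\sigma}}2+\frac{g\sigma}2\le g\sigma+\frac18.$$

Now plant the head by a uniformly random injection into the group, and let $\mathcal L$ be the likelihood ratio of this mixture with respect to $\nu_z$. Fix a transcript with $V\le g/4$. The injection avoids all heavy arms with probability

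$$\prod_{a=0}^{h-1}\Big(1-\frac V{g-a}\Big)\ge(1-2V/g)^h\ge e^{-4hV/g}.$$

Given that it does, each planted value sits at a uniform light arm. Jensen's inequality yields $\mathcal L\ge e^{-\Xi}$, where

$$\Xi=\frac{4hV}g+\frac{4h}{3g}\Big(11\gamma\Big|\sum_{i\text{ light}}\zeta_i\Big|+22\sum_{i\text{ light}}X_i\Big),\qquad\mathbb E_z\Xi\le48h\sigma+2.$$

The events $V>g/4$, $E^c$, and $\Xi>96h\sigma+4$ have probabilities at most $1/8$, $1/8$, and $1/2$ under $\nu_z$. Consequently

$$\eta\ge\mathbb E_z[\mathcal L\mathbf 1_E]\ge\tfrac14e^{-96h\sigma-4}.$$

Thus $96h\sigma\ge\ell_s$, and $\sigma\ge\lambda_s/96$. ∎

### B.3 The Kraft inequality

Let $\bar x_j$ be the average of $x_j(z)$ over the cube. Averaging the regret bound over $z$ gives

$$\sum_jb_j\bar x_j/\gamma_{r_j}\le2R.\tag{8}$$

**Lemma B.2 (Few scales are cheap).** *There is an absolute constant $C_2$ such that, for every active $s$,*

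$$\sum_{j:\,r_j\ge s}\exp(-C_2\bar x_j/p_s)\le2.$$

*Proof.* Write $p=p_s$. Fix $y\ge1$, and let $I=\{j:r_j\ge s,\ \bar x_j\le yp\}$. We first show that $|I|\le e^{C_1y}$. Assume that $I$ is nonempty, and put $j_*=\max I$.

*A common comparison law.* Let $\mathcal Z_j=\{z:z_j=0\}$ for $j<M$, and let $\mathcal Z_M$ be the whole cube. In each $\nu_z$, tag one arm of group $M$, and let $n_*$ count its pulls. For $z\in\mathcal Z_j$, placing the tagged arm in group $j$ gives some $\nu_{z'}$ up to relabeling, and the map $z\mapsto z'$ is injective.

For $j\in I$, draw $z$ uniformly from $\mathcal Z_j\cap\mathcal Z_{j_*}$. Let $P_j$ be the law of $n_*$ when the tagged arm is placed in group $j$. Let $Q_j$ be its law when the tagged arm has mean $1/2$. This last instance need not have profile $\mathcal P$. With $Q=Q_{j_*}$, we have $Q_j\le2Q$.

Put $X^{(j)}=\gamma_{r_j}^2n_*$. The set $\mathcal Z_j\cap\mathcal Z_{j_*}$ contains at least a quarter of the cube. Lemma B.1, convexity of divergence, and data processing give

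$$\mathbb E_{P_j}X^{(j)}\le4yp,\qquad\mathbb E_{P_j}\min\{1,X^{(j)}\}\ge p/96,\qquad\mathrm{KL}(P_j,Q_j)\le16yp.$$

*Each cheap scale carries mass under $Q$.* Define

$$\phi_j=\min\{1,X^{(j)}\}\,\mathbf 1\{X^{(j)}\le768y\}.$$

Markov's inequality gives $\mathbb E_{P_j}\phi_j\ge p/192$. Apply the Donsker–Varadhan inequality to $\vartheta\phi_j$ with $\vartheta=17\cdot192\,y$. Since $e^{\vartheta\phi_j}\le1+e^\vartheta\phi_j$,

$$17yp\le16yp+e^\vartheta\,\mathbb E_{Q_j}\phi_j.$$

Hence $\mathbb E_Q\phi_j\ge ype^{-\vartheta}/2$.

*The total mass is small.* Let $f=\min\{1,X^{(j_*)}\}$. Successive $X^{(j)}$ differ by a factor of at least four, so

$$\sum_{j\in I}\phi_j\le\tfrac43\min\{768y,X^{(j_*)}\}\le1024\,yf.$$

Applying the Donsker–Varadhan inequality to $-f$, and using $e^{-f}\le1-f/2$, gives $\mathbb E_Qf\le2(4yp+16yp)=40yp$. Comparing the two estimates, the factor $p$ cancels, and $|I|\le Cye^\vartheta\le e^{C_1y}$.

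Finally, every ratio $\bar x_j/p$ in the lemma is at least $1/22$. If $y_a$ is the $a$-th smallest ratio, then $a\le e^{C_1\max\{1,y_a\}}\le e^{22C_1y_a}$. With $C_2=44C_1$, the sum is at most $\sum_aa^{-2}\le2$. ∎

### B.4 Proof of the lower bound

**Statistical term.** For $r_j\le r<r_{j+1}$, put $d=r-r_j$ and

$$c_r=(C_2+66)(1+d)^2\bar x_j.$$

We check the constraint of (2) at an active scale $s$.

If $r_j\ge s$, Lemma B.1 gives $c_r\ge C_2\bar x_j+(3+d)\lambda_s$. By Lemma B.2 and $\lambda_s\ge p_s$, these scales contribute at most $2\sum_{d\ge0}e^{-2-d}$.

The remaining scales satisfy $r_j<s\le r<r_{j+1}$ for a single $j$. For them,

$$\lambda_s\le(\ell_{r_j}+d)/k_{r_j-1}\le(1+d)\lambda_{r_j}\le22(1+d)\bar x_j.$$

Thus $c_r\ge(3+d)\lambda_s$, and they contribute at most $\sum_{d\ge0}e^{-2-d}$. The total is at most $3e^{-2}/(1-e^{-1})<1$, so $(c_r)$ is feasible.

Since $w_r\le4\cdot2^{-d}b_j/\gamma_{r_j}$, inequality (8) gives $\Phi(\rho)\le CR$. Therefore $\Psi\le CR$.

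**Cost of waiting.** Let $D\ge1$ and $t=\lceil D/2\rceil\le T$. Two vertices at distance $D$ have disjoint balls of radius $t-1$. Let $v$ be the center of the smaller ball, so that a fraction $q\ge1/2$ of the agents lies outside it.

Take the gaps in $\mathcal H_m$, give all other arms gap $\gamma_m$, and permute the arms uniformly at random. At least half of the gaps equal $\gamma_m$. Use Bernoulli means $1/2$ inside the ball and $1/2-\Delta_i/q$ outside it. These instances have profile $\mathcal P$.

The first $t$ actions of $v$ are independent of the permutation. Hence some permutation gives $v$ regret at least $t\gamma_m/2\ge D\gamma_m/4$. The minimax regret is at least the average of our two lower bounds, which completes the proof of Theorem 4.1. ∎

## C Closed Forms and Comparisons

Monotonicity of $\Phi$ gives, for every $\rho$,

$$\min\{n\rho,\Phi(\rho)\}\le\Psi\le n\rho+\Phi(\rho).\tag{9}$$

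If all $k_r=1$, then $c_r\ge\ell_r$ is necessary and $c_r=2\ell_r$ is feasible. In that case

$$\sum_{r\text{ active}}w_r\ell_r\le\Phi(\rho)\le2\sum_{r\text{ active}}w_r\ell_r.\tag{10}$$

In general, let $W_\rho$ and $\mathrm{Ent}_\rho$ be the total weight and the entropy of the active scales, and let $\lambda_*=\max_s\lambda_s$. Then

$$W_\rho(\lambda_{r_0}+p_{r_0}\mathrm{Ent}_\rho)\le\Phi(\rho)\le W_\rho(\lambda_*+\bar p_m\mathrm{Ent}_\rho).\tag{11}$$

The left side follows from Gibbs' inequality and the constraint at $r_0$. The right side uses the feasible choice $c_r=\lambda_*+\bar p_m\log(W_\rho/w_r)$.

*Proof of Proposition 5.1.*

(a) At $\rho=\sqrt{K/n}$, bound (10) gives $\Phi(\rho)=\Theta(K/\rho)$. Apply (9).

(b) Let $F=\sum_rw_r\log(en\gamma_r/W)\ge W$. The choice $\rho=W/(en)$ gives $\Psi\le3F$. For any $\rho$, put $y=n\rho/W$. Then (10) gives

$$n\rho+\Phi(\rho)\ge yW+\sum_rw_r\big(\log(\gamma_r/\rho)-1\big)=F+W(y-\log y-2)\ge F-W.$$

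Also, (9) at $\rho=\Gamma/e$ gives $\Psi\ge W/e$. Hence $F\le(1+e)\Psi$.

(c) If $n\Gamma\ge W=K/\Gamma$, use (b). Otherwise $\Psi=n\Gamma/e$, because every $\rho\le\Gamma/e$ has $\Phi(\rho)\ge W$.

(d) For $\rho\le\Gamma/e$, we have $p_0=1$ and $\ell_0=\lambda_0\le\lambda_*\le2\ell_0$. Thus (11) gives $\Phi(\rho)=\Theta(W(\ell_0+\mathrm{Ent}))$. The choice $\rho=W/(en)$ proves the upper bound. For the lower bound in this range, use $n\rho+W\log(\Gamma/\rho)\ge W\log(en\Gamma/W)$. For $\rho>\Gamma/e$, the term $n\rho$ alone has at least the claimed order.

(e)–(g) For small $\rho\ge\Gamma$, the numbers $\lambda_{r_0},p_{r_0},\lambda_*,\bar p_m$ all have order $1/(K\rho^\beta)$, and $w_r=\Theta(K\gamma_r^{\beta-1})$. If $\beta\ne1$, the weights are geometric and $\mathrm{Ent}_\rho=O(1)$. If $\beta=1$, there are $\Theta(\log(1/\rho))$ comparable weights. By (11), $\Phi(\rho)$ has order

$$\rho^{-1}\ \ (\beta<1),\qquad\rho^{-1}\log(1/\rho)\log\log(1/\rho)\ \ (\beta=1),\qquad\rho^{-\beta}\ \ (\beta>1).$$

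Balance this against $n\rho$ and use (9). The balancing value exceeds $\Gamma$ for large $n$, because $\Gamma\le K^{-1/\beta}\le n^{-1/\beta}$. ∎

*Proof of Corollary 5.3.* Part (ii) follows from row (c) and Theorem 4.1.

For (i), assign each arm its smallest admissible scale. An arm of scale $r$ then has $K_r/(4\gamma_r^2)\le H_i\le2W/\gamma_r$. The lower bound on $H_i$ gives

$$NF_2\le\sum_rw_r\log(4en\gamma_r/w_r)=F+W\log4+W\,\mathrm{Ent}.$$

Gibbs' inequality gives $W\,\mathrm{Ent}\le\sum_rw_r(r+1)\log2\le F$, so $NF_2\le4F$.

Conversely, $K_r$ is at most twice the number of suboptimal arms of scale at most $r$. Summing geometric series gives $F\le C\sum_{i\ne b}\Delta_i^{-1}\log(en\Delta_i/W)$. By the upper bound on $H_i$, this is at most $CNF_2$. Row (b) completes the proof. ∎

*Proof of Proposition 5.4.* Here $w_r=4K$, $\mathrm{Ent}=\log(m+1)$, and $n\Gamma/W=\Theta(m)$. Rows (b) and (d) give the two rates.

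Consider the Bernoulli instance with best mean $1/2$ and $2^r$ arms of gap $\gamma_r$. It has both profiles. Raising one arm $i$ of scale $r$ to mean $1/2+\gamma_r$ gives an instance with profile $\mathcal P_1$. The event $n_i\le T/2$ distinguishes the two instances with errors at most $2Km^3/(T\gamma_r)=4m2^{-r}$. The Bretagnolle–Huber inequality gives $22\gamma_r^2\mathbb En_i\ge\log(2^r/(16m))$. The regret on the first instance is therefore at least $(K/11)\sum_r\log_+(2^r/(16m))=\Omega(Km^2)$. ∎

## D Unknown Upper Counts

This appendix proves Theorem 5.2.

**The protocol.** Extend $\gamma_r=2^r\Gamma$ and $k_r=1$ to negative $r$. The protocol can construct these sequences downward from $\gamma_m$ without knowing $\Gamma$. It runs independent trials with budgets $B=B_0,2B_0,4B_0,\dots$, where $B_0=\gamma_m(1+ND\log^*K)$.

A trial sets $\rho=B/n$ and runs Algorithm 1 on all integer scales $r\le m$ with $\gamma_r\ge e\rho$. Put $\bar\lambda_r=\max_{s\le r}\lambda_s$, over these scales. Negative scales do not change $\bar\lambda_r$ or $\bar p_r$ for $r\ge0$. There are three modifications.

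1. If $|A_r|=1$, the trial returns that arm.
2. Otherwise, steps 1 and 3 use the common level $L_r=256[1+\bar\lambda_r+\log_+(B/v_r)]$, where $v_r=|A_r|/\gamma_r$.
3. The stage has charge $\omega_r=v_rL_r+\ell_r/\gamma_r$. The trial aborts before running the stage if $\sum_{t\ge r}\omega_t>B$.

A trial without stages returns arm 1. After the first trial that does not abort, all agents pull its output until round $T$.

In the analysis, $v_r=\omega_r=0$ unless stage $r$ is reached with $|A_r|\ge2$. Once a trial ends, all later sets $S_r$ are empty. After an early return, later sets $A_r$ and references consist of the returned arm. After an abort, undefined references have gap zero and later events $E_r$ are false. For $s\le0$, the only good arm in the definition of $E_s$ is $b$.

**Accuracy.** On every trajectory, the executed stages satisfy $\sum_tv_t\le B$, so

$$\sum_{t>s}e^{-L_t}\le\delta:=e^{-256(1+\lambda_s)}.$$

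The levels are now random, but each is known before its stage. The probability that $x$ specified arms are all underestimated is still at most $\delta^x$. This follows by backward induction on the stages. If the next stage uses $\delta'=e^{-L_t}$ of the remaining allowance $\delta$, Lemma A.1 gives the bound $\sum_a\binom xa(\delta')^a(\delta-\delta')^{x-a}=\delta^x$.

As before, $1-q_s+q_s\delta\le e^{-64\lambda_s}$. Hence Lemmas A.3 and A.4 remain valid. The last scale is below $2e\rho$, so pulling the output costs at most $CT\rho=CB/N$ in expectation.

**Cost of a trial.** Suppose that stage $r<m$ runs, and put $x=|A_r|/|A_{r+1}|\le1$. Then $L_r\le L_{r+1}(1+\log(1/x))$, so $L_r\sqrt{|A_r|}\le2L_{r+1}\sqrt{|A_{r+1}|}$. Given the history before an executed stage $r+1$, inequality (7) yields

$$\mathbb E\sum_{i\in A_r}(\Delta_i+\gamma_r)^2\le C|A_{r+1}|(Z_{r+1}+\gamma_{r+1})^2.$$

By Cauchy–Schwarz and Lemma A.2, the samples in steps 1 and 3 of stage $r$ cost at most $C\omega_{r+1}(1+Z_{r+1}/\gamma_{r+1})$ in conditional expectation. For $r=m$ they cost at most $C\omega_m$. Given the history before stage $r$, its step 2 costs at most $C\omega_r(1+Z_r/\gamma_r)$.

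The executed charges sum to at most $B$. By (6) and Lemmas A.3 and A.4, all samples cost at most

$$CB\Big(1+\sum_r\mathbb E[\mathbf 1_{E_r}\Delta_{J_{r+1}}]/\gamma_r\Big)\le CB.$$

Default pulls cost each agent at most $CD\gamma_m\log^*K\le CB/N$. Thus a trial, including its output, costs each agent at most $CB/N$.

**Probability of aborting.** Lemma A.4 gives

$$\mathbb Ev_r\le C\sum_{t\ge\max\{r,0\}}8^{r-t}\bar p_tw_t.\tag{12}$$

For $r\ge0$, this uses $|A_r|\le1+|S_r|$ and $\bar p_rK_r\ge1$. For $r<0$, a set with at least two arms is at most twice as large as its suboptimal part, and $\P(\Delta_{J_{r+1}}>0)\le C16^r$.

Let $(c_t)$ attain $\Phi(\rho)$, and let $H$ bound the number of bands among the nonnegative active scales in every trial. Define

$$\xi_r=\frac1{4096H}\sum_{t\ge\max\{r,0\}}2^{r-t-1}e^{-2c_t/\bar p_t}.$$

By (5), $\sum_r\xi_r\le1/4096$. For every $t$ in the sum,

$$v_r\log_+(B/v_r)\le v_r\log(1/\xi_r)+\xi_rB,\qquad\log(1/\xi_r)\le\log(4096H)+t-r+1+2c_t/\bar p_t.$$

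Also, $\ell_r/\gamma_r$ is at most $w_rc_r$ for $r\ge0$, and at most $v_rL_r$ at a charged stage $r<0$. Combining these bounds with (12) and $\bar p_t\le\bar\lambda_t\le c_t$ gives

$$\mathbb E\sum_r\omega_r\le C\log(eH)\,\Phi(B/n)+B/8.$$

For $B\ge2\Psi$, monotonicity gives $\Phi(B/n)\le2\Psi$. By Markov's inequality, every trial with $B\ge B_*=C\log(eH)\Psi$ aborts with probability at most $1/4$. The expected sum of the budgets used is therefore at most $C(B_0+B_*)$.

**Conclusion.** If scale $m$ is active, then $w_mc_m\ge1/\gamma_m$. Thus $\Psi\ge\min\{n\gamma_m/e,1/\gamma_m\}\ge\gamma_m/e$, and the regret is at most $C(\log(eH)\Psi/N+D\gamma_m\log^*K)$.

It remains to bound $H$. Let $s_0$ be the smallest nonnegative active scale. Since $B\ge\gamma_m$, we have $\bar p_m/\bar p_{s_0}\le\ell_m\le\log n$, so $H\le C\log\log(100n)$. If all $k_r=1$, there is one band. For power-law lower counts, $\lambda_s/\lambda_{s_0}$ is bounded in terms of $\beta$, and so is $H$. ∎

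## E Further Related Work

Garivier et al. (2019) prove non-asymptotic lower bounds for different phases of learning, and Wagenmaker & Foster (2023) study when asymptotic instance optimality can be reached. The closest finite-time upper bounds are those of Lattimore (2015; 2018). For one agent, they already give the order in row (b), and his single-arm alternatives are the case $h_s=1$ of our planting step. The statistical rates in rows (a) and (c) are known. To our knowledge, no earlier result determines the minimax regret up to absolute constants for arbitrary lower and upper counts.

Chen & Li (2016) introduced gap entropy for fixed-confidence identification, with weights $\Delta_i^{-2}$. Chen et al. (2017) prove entropy lower bounds and choose confidence levels from a guessed budget, an idea that Appendix D reuses. Comparing stopping events across scales goes back to Farrell (1964). Our lower bound must also cover learners that examine a vanishing fraction of the arms and never identify the best one. The truncated effort in Lemma B.1 and the cancellation of $p_s$ in Lemma B.2 handle this case.

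Subsampling is standard in many-armed bandits. The exponents in rows (e) to (g) appear, with logarithmic factors, in the upper bounds of Wang et al. (2008) and Bayati et al. (2020). Those papers draw the means from a distribution, whereas we take the worst case over a profile. Zhu & Nowak (2020) and de Heide et al. (2021) study many optimal arms and prove limits on adapting to their number. Proposition 5.4 is a result of the same kind.

TFE follows the reference-and-test structure of Even-Dar et al. (2006) and Karnin et al. (2013). SELECT uses the aggressive elimination idea of Agarwal et al. (2017). The estimator of global means and the ball construction for the cost of waiting are adapted from Anonymous (2026). Lancewicki et al. (2021) prove a related gap-dependent lower bound for delayed feedback.
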